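\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\bP}{\mathbf P}
\newcommand{\bW}{\mathbf W}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\title{Universality of Stochastic Mirror Descent in Average Ensemble Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a linear model, stochastic mirror descent (SMD) selects the interpolating solution that is closest to its initialization in Bregman divergence. We ask which solutions a mirror potential can select in a neural network, and we find that on binary data there is no restriction. Fix any rule that assigns an interpolating function to each training set with unequal class sizes. We construct a smooth, strongly convex potential on the parameters of a single neuron, independent of the training set, with which SMD in the mean-field scaling reaches zero training error and follows the rule on every input to any prescribed accuracy. If the potential may couple polynomially many neurons, every rule that outputs a two-layer ReLU network of polynomial size is realized with polynomial width, condition number and number of steps, from a small or Gaussian initialization. In particular, a change of potential alone makes a standard two-layer network learn parities of arbitrary degree in polynomial time.
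\end{abstract}

\section{Introduction}\label{sec:intro}
A large neural network can fit its training data in many ways, and these fits can disagree completely on new inputs. The training algorithm decides which of them is returned. This preference, known as the implicit bias, is therefore a central part of any explanation of generalization.

Stochastic mirror descent (SMD) \cite{NY} offers a direct way to adjust the implicit bias. It takes gradient steps in dual coordinates defined by a strongly convex \emph{potential}. For linear models the effect is known exactly: an interpolating limit of SMD minimizes the Bregman divergence from the initialization among all interpolating solutions \cite{GLSS,AH}. The same holds approximately for nonlinear models that start near the set of such solutions \cite{ALH}.

Much less is known when the features move. Kargin, Salehi and Hassibi \cite{KSH} studied SMD on \emph{average ensemble models}, which include two-layer networks in the mean-field scaling of \cite{MMN,CB}. They derived a partial differential equation (PDE) for the distribution of the parameters, in which the potential acts as a Riemannian metric. They observed that two potentials solve the same problem in different ways, and they raised the question of how the potential affects the performance of the trained model.

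In this paper we determine the full range of that effect on binary data. The potential is fixed before the training set is seen, so it defines a map from training sets to predictors. We show that every interpolating map is obtained in this way, up to an arbitrarily small error.

\subsection{Contributions and Prior Work}
Theorem~\ref{thm:mf} is set in the scaling of \cite{KSH}. Each unit is one neuron, all units share one potential, and they are initialized independently from, for instance, a truncated Gaussian. It shows that every learning rule is approximately the implicit bias of some potential. Theorem~\ref{thm:poly} is an efficient counterpart, in which each unit is a two-layer network. The width, the condition number and the number of steps are then polynomial, and the mirror map is efficiently computable whenever the rule is. Both theorems give convergence to a global minimizer and allow arbitrarily small step sizes. No such result holds for linear models (Proposition~\ref{prop:linear}). Our potentials are engineered, and their purpose is to show what SMD can do.

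The implicit bias of particular families of potentials on networks has been described for univariate regression in the lazy regime \cite{LM} and for late-stage classification with homogeneous networks \cite{JM}. Vardi and Shamir \cite{VS} showed that no nontrivial regularizer describes gradient flow on a ReLU neuron. Srebro, Sridharan and Tewari \cite{SST} proved that mirror descent is universal in a different sense: for a broad class of convex online problems, some potential has nearly optimal regret. Shoji, Suzuki and Kozachkov \cite{SSK} write loss-decreasing dynamics as natural gradient descent. Their metric is built from the loss gradient and the update, so it depends on the data, and it need not be a Hessian.

The closest results are those of Abbe and Sandon \cite{AS} and Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS}; see also Welper \cite{W}. They emulate learning algorithms by gradient descent on a network whose architecture and initial weights are designed for the algorithm. We borrow their plan of first extracting the sample from gradients and then acting on it. Here, however, the architecture and the initialization are standard and carry no information about the rule. The computation must be done by the gradient of a convex function, and its result must persist as training continues.

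\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Vectors are written in bold, $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max(t,0)$. Smooth means $C^\infty$. The input space is $\X=\{-1,1\}^d$ with $d\ge2$, and $\bar\x=(1,\x)$. A \emph{potential} is a smooth function $\psi$ whose Hessian lies between two positive multiples of the identity. Its convex conjugate $\psi^*$ is then also a potential, and $\nabla\psi^*=(\nabla\psi)^{-1}$. We always specify $\psi$ through $\psi^*$.

\subsection{Problem Setup}
A \emph{training set} is a multiset $S=\{(\x_l,y_l)\}_{l=1}^m$ in $\X\times\{-1,1\}$ in which equal inputs have equal labels and
\begin{equation}
Y:=\sum_{l=1}^m y_l\neq0 .
\end{equation}
The last condition is automatic when $m$ is odd. We write $\bar y=Y/m$, $\X_S$ for the set of training inputs, and $y(\x)$ for the label of $\x\in\X_S$. A \emph{learning rule} is a map $S\mapsto f_S$, where $f_S:\X\to\R$ equals $y(\cdot)$ on $\X_S$. Its values elsewhere are arbitrary.

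Given a unit $\sigma(\x,\bm\theta)$, the average ensemble is
\begin{equation}
h_n(\x;\bm\Theta)=\frac1n\sum_{i=1}^n\sigma(\x,\bm\theta_i).
\end{equation}

\subsubsection{Stochastic Mirror Descent Updates}
We use the squared loss. Step $k$ takes place at time $t=\eta k$ and uses the example $(\x^k,y^k)=(\x_{l_k},y_{l_k})$. With $h_k=h_n(\cdot;\bm\Theta^k)$, the updates are
\begin{equation}\label{eq:smd}
\nabla\psi(\bm\theta_i^{k+1})=\nabla\psi(\bm\theta_i^k)+\eta\,e^k\,\nabla_{\bm\theta}\sigma(\x^k,\bm\theta_i^k),
\qquad e^k=y^k-h_k(\x^k).
\end{equation}
At a kink of the activation, any value in $[-1,1]$ may serve as its derivative. The scaling of \cite{KSH} is $\eta=\tau/n$ with $\tau$ fixed.

The order $(l_k)$ is \emph{$(T,\gamma)$-fair} if every index occurs infinitely often and
\[
\big|\eta\,\#\{j<k:l_j=l\}-\eta k/m\big|\le\gamma\qquad\text{for all $l$ and all $k\le T/\eta$}.
\]
Repeated passes through $S$, each in any order, are fair if $\eta\le\gamma$. By Kolmogorov's inequality, i.i.d.\ uniform indices are fair with probability at least $1-T\eta/\gamma^2$.

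We say that a run of SMD on $S$ \emph{realizes $f_S$ with accuracy $\varepsilon$ by time $T$} if
\begin{itemize}
\item[(a)] $\bm\Theta^k$ converges, and its limit fits every example of $S$ exactly;
\item[(b)] $|h_k(\x)-f_S(\x)|\le\varepsilon$ for every $\x\in\X$ and every $k\ge T/\eta$.
\end{itemize}

\section{Main Results}\label{sec:result}
Section~\ref{subsec:mf} treats large ensembles of single neurons, and Section~\ref{subsec:poly} gives polynomial bounds for larger units.

\subsection{The Mean-Field Regime}\label{subsec:mf}
\begin{assump}\label{assump}
\mbox{}
\begin{itemize}
\item[(i)] The unit is $\sigma(\x,\bm\theta)=c+a\,\varphi(\w^T\x+b)$, where $\bm\theta=(c,a,\w,b)\in\R^{d+3}$.
\item[(ii)] The activation $\varphi$ is $1$-Lipschitz, zero on $(-\infty,0]$, and positive and $C^1$ on $(0,\infty)$.
\item[(iii)] The initial parameters are i.i.d.\ from a rotation invariant distribution $\rho^0$ that has a density and whose support is the ball of some radius $R$ about the origin.
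\end{itemize}
\end{assump}
Under (i) the ensemble is a two-layer network, whose output bias is the mean of the $c_i$. Condition (ii) covers the ReLU as well as smooth bounded steps. Condition (iii) covers a centered isotropic Gaussian conditioned on a ball of any radius.

\begin{theorem}[Every learning rule is an implicit bias]\label{thm:mf}
Let Assumption~\ref{assump} hold. Consider any learning rule defined on all training sets without repetitions, and let $\varepsilon>0$. There exist a potential $\psi$ on $\R^{d+3}$ and a time $T$ with the following property. For every such training set $S$ and every $\tau>0$, SMD with $\eta=\tau/n$ and i.i.d.\ uniform samples from $S$ realizes $f_S$ with accuracy $\varepsilon$ by time $T$, with probability tending to one as $n\to\infty$.
\end{theorem}

\begin{remark}
On the event in the theorem, all parameters stay in a compact set that does not depend on $n$. Hence every weak limit $\rho_t$ of their empirical distribution at a time $t>T$ satisfies
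\[
\max_{\x\in\X}\Big|\int\sigma(\x,\bm\theta)\,\rho_t(d\bm\theta)-f_S(\x)\Big|\le\varepsilon .
\]
For smooth $\varphi$ this is the limit described by the PDE of \cite{KSH}, with the uniform distribution on $S$ as the data distribution. Our proof does not use their limit theorem.
\end{remark}

\subsection{Polynomial Size and Time}\label{subsec:poly}
The proof of Theorem~\ref{thm:mf} needs at least exponentially many neurons in $d$. To obtain polynomial bounds we use the units
\begin{equation}\label{eq:block}
\sigma(\x,\bm\theta)=c+\sum_{j=1}^J a_j(\w_j^T\bar\x)_+ .
\end{equation}
The ensemble is still a two-layer ReLU network, and $n=1$ is allowed. A rule has \emph{size $r$} if every $f_S$ is a sum of at most $r$ terms $\pm(\w^T\bar\x)_+$ with $\|\w\|\le r$.

\begin{theorem}[Efficient universality]\label{thm:poly}
Consider a learning rule of size $r$ on training sets with $m$ examples, and let $\varepsilon\in(0,1)$. There is a number $Q$, bounded by a universal polynomial in $d,m,r,1/\varepsilon$, such that for each $J\ge Q$ there is a potential $\psi$ with
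\[
Q^{-1}\mathbf I\preceq\nabla^2\psi\preceq QJ\,\mathbf I
\]
and the following property. For every such training set $S$, every $n\ge1$, every $\eta\le1/Q$, every $(11m,1/Q)$-fair order, and all initial parameters with
\begin{equation}\label{eq:init}
\|\bm\theta_i^0\|_\infty\le1/Q,\qquad \max_{\x\in\X}|\sigma(\x,\bm\theta_i^0)|\le1/Q,
\end{equation}
SMD realizes $f_S$ with accuracy $\varepsilon$ by time $11m$. The map $\nabla\psi$ is an explicit diagonal scaling on the set \eqref{eq:init}, and $\nabla\psi^*$ can be evaluated in polynomial time with at most one call to the rule.
\end{theorem}

\begin{remark}
Condition \eqref{eq:init} holds on a ball of inverse polynomial radius about the origin. It also holds for the mean-field Gaussian initialization $\bm\theta_i^0\sim\mathcal N(0,\mathbf I/J)$ with probability $1-\delta$, once $J\ge\operatorname{poly}(Q,d,\log(n/\delta))$. Indeed, for fixed $\x$ we have $\sum_j(\w_j^T\bar\x)^2\le2(d+1)$ except with probability $e^{-J/8}$. Given such weights, $\sigma(\x,\bm\theta_i^0)$ is a centered Gaussian with variance at most $(2d+3)/J$. Gaussian tails and a union bound give the claim.
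\end{remark}

The requirement that $f_S$ interpolate costs little. The \emph{spike} $(\z^T\x-d+1)_+$ is the indicator of the point $\z$ on $\X$. Adding at most $m$ multiples of spikes therefore corrects any network on $\X_S$ and changes nothing elsewhere. So Theorem~\ref{thm:poly} applies to every polynomial-time algorithm that maps training sets to two-layer ReLU networks with polynomially bounded weights.

\subsubsection{Example: Parities}
Suppose that $y=\prod_{j\in I}x_j$ for an unknown $I\subseteq\{1,\dots,d\}$, with inputs from any distribution. Gaussian elimination finds a parity consistent with the sample. A parity is a function of the integer $\sum_{j\in I}x_j$, so it is a sum of $O(d)$ ReLUs with polynomially bounded weights. On samples with no consistent parity, let the rule output a sum of spikes.

For odd $m\ge(d+\log(1/\delta))/\varepsilon'$, a union bound shows that every consistent parity has error at most $\varepsilon'$ with probability $1-\delta$. By Theorem~\ref{thm:poly} with $\varepsilon=1/2$, the sign of the network trained by SMD has the same guarantee after polynomially many steps. Under the uniform distribution, no efficient statistical query algorithm achieves this \cite{K}.

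\section{Riemannian Formulation}\label{sec:geometry}
For small steps, each unit follows a gradient flow in the metric $\nabla^2\psi$ \cite{GWS,KSH}. For a linear model, the requirement that this metric be a Hessian is a real restriction, whatever the features and the condition number.

\begin{proposition}\label{prop:linear}
Let the predictor be affine in $\bm\theta$ and vanish at $\bm\theta^0$. Suppose that SMD converges to interpolating predictors $h_S$ on $S=\{(\z,1)\}$ and $h_{S'}$ on $S'=\{(\z',1)\}$. Then $\min(h_S(\z'),h_{S'}(\z))\le1$.
\end{proposition}
\begin{proof}
Let $D$ be the Bregman divergence from $\bm\theta^0$. The limits $\bm\theta_S$ and $\bm\theta_{S'}$ minimize $D$ under their respective interpolation constraints \cite{GLSS,AH}. If $t=h_{S'}(\z)>1$, then $\bm\theta^0+(\bm\theta_{S'}-\bm\theta^0)/t$ fits $S$. Convexity gives $D(\bm\theta_S)\le D(\bm\theta_{S'})/t<D(\bm\theta_{S'})$. If also $h_S(\z')>1$, the reverse inequality holds, which is a contradiction.
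\end{proof}

Our theorems can make both values close to $2$. The reason is that the hidden weights of a neuron receive no gradient when its outer weight is zero or when it is inactive on the data. Their dual coordinates then stand still, while off-diagonal entries of the metric can move the weights themselves. The next lemma shows that convexity permits any such motion. The idea is related to the approximation of triangular transport maps by gradients of convex functions under anisotropic scaling \cite{CGS}.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The map $\mathbf r(\vv)=\chi(\|\vv\|^2)\vv$ and its first two derivatives are bounded by a constant $C_0\ge1$ that does not depend on the dimension.

\begin{lemma}\label{lem:coupling}
Let $\bW$ be a smooth vector-valued map that is bounded by $M\ge1$ together with its first two derivatives. For $\kappa>0$, put $\varrho=8C_0M/\kappa$ and
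\[
E_{\bW,\kappa}(\bm\omega,\vv)=\varrho\,\bW(\bm\omega)^T\mathbf r(\vv/\varrho).
\]
Then $E_{\bW,\kappa}=\bW(\bm\omega)^T\vv$ for $\|\vv\|\le2/\kappa$. At every point, the second derivative of $E_{\bW,\kappa}$ in the direction $(\mathbf p,\mathbf q)$ has absolute value at most
\[
\frac{16C_0^2M^2}{\kappa}\|\mathbf p\|^2+\frac\kappa4\|\mathbf q\|^2 .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\varrho\ge2/\kappa$. The product rule bounds the second derivative by
\[
C_0M\big(\varrho\|\mathbf p\|^2+2\|\mathbf p\|\|\mathbf q\|+\|\mathbf q\|^2/\varrho\big)\le2C_0M\big(\varrho\|\mathbf p\|^2+\|\mathbf q\|^2/\varrho\big).\qedhere
\]
\end{proof}

Thus, if $\psi^*$ contains $\frac\kappa2\|\vv\|^2+E_{\bW,\kappa}$, the weights dual to $\vv$ equal $\bW(\bm\omega)+\kappa\vv$. They follow the prescribed map $\bW$ as long as $\kappa\vv$ is small. We also need a standard extension fact.

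\begin{lemma}\label{lem:extension}
If a smooth function $f$ has a positive definite Hessian on a closed ellipsoid, then some potential agrees with $f$ on that ellipsoid.
\end{lemma}
\begin{proof}
We may assume that the ellipsoid is the unit ball. The Hessian remains positive definite on a slightly larger closed ball $B$. Let $\chi_B$ be smooth, compactly supported and equal to $1$ on $B$. Let $g$ be smooth, with $g=0$ on $[0,1]$, $g''>0$ on $(1,\infty)$ and $g''=1$ on $[2,\infty)$. The Hessian of $g(\|\cdot\|)$ is bounded and positive semidefinite, and it is uniformly positive definite outside $B$. Hence $\chi_Bf+Cg(\|\cdot\|)$ works for large $C$.
\end{proof}

\section{Proofs}\label{sec:proof}
\subsection{Averaging and Final Convergence}
Let $\mathbf g_1,\dots,\mathbf g_m$ be functions on $[0,T]$ that are $M$-Lipschitz and bounded by $M$. For a $(T,\gamma)$-fair order and $t=\eta k\le T$, summation by parts gives
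\begin{equation}\label{eq:avg}
\Big\|\eta\sum_{j<k}\mathbf g_{l_j}(\eta j)-\frac1m\sum_{l=1}^m\int_0^t\mathbf g_l\Big\|\le mM(1+T)(\gamma+\eta).
\end{equation}
Write $\mathcal E_k=\sum_{\x\in\X_S}|y(\x)-h_k(\x)|$. The next lemma ends both proofs.

\begin{lemma}\label{lem:fit}
Let $0<\lambda\eta\le1$. Suppose that for $k_0\le j<k$ and $\x\in\X_S$,
\begin{equation}\label{eq:diag}
\big|h_{j+1}(\x)-h_j(\x)-\lambda\eta e^j\mathbf 1\{\x=\x^j\}\big|\le\frac{\lambda\eta|e^j|}{2m}.
\end{equation}
Then $\mathcal E_k\le\mathcal E_{k_0}$ and $\sum_{j=k_0}^{k}\eta|e^j|\le2\mathcal E_{k_0}/\lambda$. If \eqref{eq:diag} holds for all $j\ge k_0$, the iterates are bounded, and every example occurs infinitely often, then the iterates converge to a point that fits $S$.
\end{lemma}
\begin{proof}
By \eqref{eq:diag}, $\mathcal E_{j+1}\le\mathcal E_j-\lambda\eta|e^j|/2$. Sum over $j<k$, and use $\eta|e^k|\le\mathcal E_k/\lambda$ for the last term. If this holds for all $k$, the dual increments in \eqref{eq:smd} are summable, so the iterates converge. Since $e^j\to0$ and every example recurs, the limit fits $S$.
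\end{proof}

The sum in the lemma includes $j=k$, so it controls the next iterate. This is what allows us to verify \eqref{eq:diag} by induction.

\subsection{Proof of Theorem~\ref{thm:mf}}
The potential nearly freezes the bias $b$, whose initial value assigns a role to each neuron. Most neurons barely move. Those in a certain band of biases slowly fit the training points. Those with $b$ close to $-R$ record $S$ in the dual coordinate of $a$, and then produce the values of $f_S$ outside $\X_S$. The dual coordinate of $c$ serves as their clock.

In this proof, $O(\cdot)$ hides constants that depend only on $d,\varphi,\rho^0$ and the rule; note that $m\le2^d$. We choose the parameters in the order $\xi,\kappa,\delta,\nu_0,\nu$ and then let $n\to\infty$. Take $\xi$ small and set
\[
\lambda=\xi^2,\qquad T=2^d\lambda^{-1}\log(1/\xi).
\]
A quantity is \emph{negligible} if it can be made arbitrarily small through $\nu_0,\nu$ and $n$ once $\xi,\kappa,\delta$ are fixed. A neuron is \emph{active} at $\x$ if $\w^T\x+b\ge0$. The dual coordinates of $(c,a,\w,b)$ are $(s,\alpha,\vv,\beta)$, and $\bm\omega=(s,\alpha,\vv)$.

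\paragraph{Step 1: a code for the training set.}
Put $p^*=R/(d-1)$, so that $p^*d-R=p^*$. For $\x\ne\z$ in $\X$ we have $\z^T\x\le d-2$, and hence
\begin{equation}\label{eq:spike}
p\,\z^T\x-R\le-p^*\qquad\text{for }0\le p\le p^*.
\end{equation}
Choose smooth even functions $\zeta_\z:\R\to[0,1]$, for $\z\in\X$, with maximum $1$ and disjoint supports in $\{1\le|s|\le2\}$. For numbers $p_\z\in[0,p^*]$, define
\[
\bP(s)=\sum_{\z}p_\z\zeta_\z(s)\z,\qquad K_\x=\int_0^\infty\varphi(\bP(s)^T\x-R)\,ds .
\]
By \eqref{eq:spike}, $K_\x$ depends only on $p_\x$. It is continuous in $p_\x$, zero at $0$ and positive at $p^*$. So we can make the $K_\x$ linearly independent over $\mathbb Q$. The finitely many codes
\[
\alpha_S=\frac1{|Y|}\sum_ly_lK_{\x_l}\in[-R,R]
\]
are then distinct.

Let $A=2^{d+1}\max_{S,\z}|f_S(\z)|/\varphi(p^*)$ and $\alpha^*=2^{d+4}(R+\sqrt d)$. A \emph{type} is a pair $(\z,\varsigma)\in\X\times\{-1,1\}$. For each type, choose a smooth function $D:\R\to[0,p^*]$ that is supported in $[-\alpha^*,\alpha^*]$, is constant near every code, and satisfies
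\begin{equation}\label{eq:table}
D(\alpha_S)=0\ \text{ if }\z\in\X_S,\qquad
A\,\varphi\big(dD(\alpha_S)-R\big)=2^{d+1}(\varsigma f_S(\z))_+\ \text{ if }\z\notin\X_S .
\end{equation}
The required values exist by the intermediate value theorem.

\paragraph{Step 2: a convex function for each type.}
We use three auxiliary smooth functions.
\begin{itemize}
\item $[s]$ is even and convex, and equals $|s|$ for $|s|\ge1$.
\item $\Gamma$ vanishes on $(-\infty,0]$ and has $\Gamma''>0$ on $(0,\infty)$. On $[1,\infty)$ it satisfies $(1-\xi)A\le\Gamma'\le A$ and $\Gamma''\le\lambda$.
\item $\zeta:\R\to[0,1]$ is even and compactly supported, with $|\zeta'|\le2$. With $s_1=(2\alpha^*+2)/\xi$, it is $0$ for $|s|\le s_1$ and $1$ for $s_1+1\le|s|\le2^{d+1}/\lambda$.
\end{itemize}
For the type $(\z,\varsigma)$, put $\bW(s,\alpha)=\zeta(s)D(\alpha)\z$ and
\begin{align*}
\Psi^1&=\tfrac12\big(\xi\lambda s^2+(\xi/\kappa)\alpha^2+\kappa\|\vv\|^2\big),\qquad
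\Psi^2=\Psi^1+E_{\bP,\kappa}(s,\vv),\\
\Psi^3&=\Psi^2+\Gamma\big(\varsigma\alpha+\xi[s]-\alpha^*-1\big)+E_{\bW,\kappa}\big((s,\alpha),\vv\big).
\end{align*}
These functions are convex if $\kappa\ge1/\xi$ is large enough. For $\Psi^2$ this follows from Lemma~\ref{lem:coupling}, since $\bP$ depends only on $s$. The $\Gamma$ term is convex, being a nondecreasing convex function of a convex function. On the compact support of $\bW$, the argument of $\Gamma$ is at least $1$. There the sum of $\frac12\xi\lambda s^2$ and the $\Gamma$ term has a positive definite Hessian in $(s,\alpha)$ that does not depend on $\kappa$. So Lemma~\ref{lem:coupling} also gives the convexity of $\Psi^3$.

\paragraph{Step 3: the potential.}
The \emph{band} is the interval of biases
\[
-R\sqrt{d/(d+1)}<b<-R\sqrt{(d-1)/d}.
\]
A neuron initialized in the band has $\|\w\|<R/\sqrt d$. It is active at no more than one input, since activity at $\x\ne\x'$ would give $|b|\le\w^T(\x+\x')/2\le\|\w\|\sqrt{d-1}$. On the other hand, $\sqrt{d(R^2-b^2)}>|b|$ in the band, so each input has $\w^T\x+b>0$ with positive probability. We can therefore choose a smooth $\mu\ge0$, supported in the band, such that
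\begin{equation}\label{eq:kernel}
\int\mu(b)\,\varphi(\w^T\x+b)\,\varphi(\w^T\x'+b)\,\rho^0(d\bm\theta)=\lambda\,\mathbf 1\{\x=\x'\}.
\end{equation}
Here rotation invariance makes the diagonal values equal.

The \emph{cap} is the interval of biases $[-R,-R+\delta]$, and $\pi>0$ is its probability. Choose $\delta\le\xi$ so that the cap misses the band and $\sqrt{2R\delta}\le\xi^2\lambda/\kappa$. A neuron in the cap starts with $\|(c,a,\w)\|\le\sqrt{2R\delta}$. Split the cap into $2^{d+1}$ intervals of equal probability, one for each type. In the interior of each, choose a closed \emph{core} interval carrying a fraction $1-\xi$ of its probability.

Let $\Psi_\ell$, for $\ell\in\R$, be a smooth family that is $0$ outside the interiors of these intervals and equals the $\Psi^3$ of the corresponding type on each core. Between an endpoint and the core, it runs through the line segments $0\to\Psi^1\to\Psi^2\to\Psi^3$. Each $\Psi_\ell$ is convex. Set
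\begin{equation}\label{eq:family}
\psi_\ell^*(\bm\omega)=\frac{\nu_0}2\|\bm\omega\|^2+\frac{\mu(\ell)}2\alpha^2+\frac1\pi\Psi_\ell(s,\alpha,\pi\vv),
\qquad
\psi^*(\bm\omega,\beta)=\frac\nu2\beta^2+\psi^*_{\nu\beta}(\bm\omega).
\end{equation}
In the variables $(\bm\omega,\ell)$ with $\ell=\nu\beta$, the second function is $\ell^2/(2\nu)+\psi^*_\ell(\bm\omega)$. Fix a closed ellipsoid whose interior contains
\[
\mathcal K=\{\|\bm\omega\|\le2R/\nu_0,\ |\ell|\le R+1\}.
\]
Since $\psi^*_\ell$ is $\nu_0$-strongly convex, the full Hessian is positive definite on this ellipsoid for small $\nu$. We keep \eqref{eq:family} there and extend it to a potential by Lemma~\ref{lem:extension}. On $\mathcal K$,
\[
(c,a,\w)=\nabla\psi^*_\ell(\bm\omega),\qquad b=\ell+\nu\,\partial_\ell\psi^*_\ell(\bm\omega).
\]

\paragraph{Step 4: the equations for one neuron.}
Since $\nabla\psi^*_\ell(0)=0$, the solution of $\nabla\psi_\ell^*(\bm\omega)=(c^0,a^0,\w^0)$ has norm at most $R/\nu_0$. It is continuous in $\ell$. By the intermediate value theorem, the initial dual point therefore lies in $\mathcal K$, and its $\ell$ differs from $b^0$ by at most $C\nu$, with $C$ independent of $\nu$. The same bound, with a larger $C$, persists while the dual point stays in $\mathcal K$ and
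\begin{equation}\label{eq:budget}
\sum_{j<k}\eta|e^j|\le3T .
\end{equation}
So we may replace $\ell$ and $b$ by $b^0$. This changes the parameters negligibly, and it changes their increments by a negligible multiple of $\eta|e^j|$.

The estimates below give \eqref{eq:budget}, and they bound the parameters independently of $\nu_0$ and $\nu$. Consequently $\bm\omega$ moves by less than $R/\nu_0$ and the dual point never leaves $\mathcal K$. The motion caused by the $\nu_0$ term is then negligible in the same sense. We omit negligible terms from now on. We also work on the event, of probability tending to one, that the order is $(T+1,\gamma)$-fair with negligible $\gamma$, and that the finitely many empirical averages over initial parameters used below differ negligibly from their means.

Outside the cap only $a$ moves, by $\mu(b)\eta e^j\varphi(\w^T\x^j+b)$ at step $j$. The mean initial output of these neurons is zero by the symmetry $(c,a)\mapsto-(c,a)$. By \eqref{eq:kernel}, their contribution to $h_k(\x)$ is
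\begin{equation}\label{eq:bulk}
\lambda B_k(\x),\qquad B_k(\x)=\eta\sum_{j<k:\ \x^j=\x}e^j .
\end{equation}

For every neuron, $s^k-s^0=\eta\sum_{j<k}e^j$. A cap neuron whose $\Psi_\ell$ lies between $0$ and $\Psi^1$ is never active, and its $\pi c$ changes by at most $\xi\lambda|s^k-s^0|$. We call the other cap neurons \emph{programmed}. For them
\[
\Psi_\ell=\Psi^1+\chi_1(\Psi^2-\Psi^1)+\chi_2(\Psi^3-\Psi^2),
\]
where $\chi_1,\chi_2\in[0,1]$, and $\chi_1=1$ whenever $\chi_2>0$. Write $\tilde\vv=\pi\vv$. Near the origin $\Psi_\ell=\Psi^1$, so the choice of $\delta$ gives $|s^0|,|\alpha^0|,\|\kappa\tilde\vv^0\|\le\xi$. While $\|\kappa\tilde\vv\|\le1$,
\begin{equation}\label{eq:cap}
\begin{aligned}
\pi c&=\xi\lambda s+\chi_2\xi\Gamma'\,[s]'+\big(\chi_1\bP'(s)+\chi_2\zeta'(s)D(\alpha)\z\big)^T\tilde\vv,\\
\pi a&=(\xi/\kappa)\alpha+\chi_2\big(\varsigma\Gamma'+\zeta(s)D'(\alpha)\z^T\tilde\vv\big),\\
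\w&=\chi_1\bP(s)+\chi_2\zeta(s)D(\alpha)\z+\kappa\tilde\vv .
\end{aligned}
\end{equation}
Step $j$ adds $\eta e^j\varphi(\w^T\x^j+b)$ to $\alpha$, and it adds $\eta e^j\pi a\,\varphi'(\w^T\x^j+b)\x^j$ to $\tilde\vv$.

\paragraph{Step 5: the run up to time $T$.}
Let $k_0=\lceil T/\eta\rceil$. We show by induction on $k\le k_0$ that:
\begin{itemize}
\item $|e^k|\le2$ and $|s^k-s^0|\le2^{d+1}/\lambda$;
\item every programmed neuron has $\|\kappa\tilde\vv\|\le1$, and is inactive on $\X_S$ if $t\ge3m$.
\end{itemize}
The dual variables at step $k$ depend only on earlier steps, where we may assume these statements.

Up to the first step with $t\ge3m$, they give $\varphi(\w^T\x+b)\le2R+2\sqrt d$. Hence $|\alpha|\le\alpha^*$ and $|s|\le6m+1$. So $\Gamma'=\zeta=0$ and $\pi a=O(\xi/\kappa)$ during this period, which implies $\kappa\tilde\vv=O(\xi)$. Afterwards $\alpha$ and $\tilde\vv$ do not change. At all times $\pi c=O(\xi)$. The cap therefore contributes $O(\xi)$ on $\X_S$, and $h_k=\lambda B_k+O(\xi)$ there.

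Each visit to $\x$ thus multiplies $y(\x)-\lambda B_k(\x)$ by $1-\lambda\eta$ and adds $O(\lambda\eta\xi)$. By fairness,
\begin{equation}\label{eq:decay}
y(\x)-\lambda B_k(\x)=y(\x)\exp(-\lambda t/m)+O(\xi),
\end{equation}
and the same estimate holds for $y(\x)-h_k(\x)$. Let $s^\circ(t)=Y\lambda^{-1}(1-\exp(-\lambda t/m))$. Summing \eqref{eq:decay} over $\X_S$ gives $s^k-s^0=s^\circ(t)+O(\xi/\lambda)$. Applying \eqref{eq:avg} instead gives an error $O(\xi t+\xi)$. Since $|s^\circ(t)|\ge\frac12\min(t/m,1/\lambda)$, programmed neurons satisfy
\begin{equation}\label{eq:clock}
s=s^\circ(t)\,(1+O(\xi))+O(\xi).
\end{equation}
This proves the bound on $s^k-s^0$. It also shows that $|s|>2$, and hence $\bP(s)=0$, for $t\ge3m$.

For $t\le3m+1$ we have $s=\bar yt+O(\xi)$ and $e^j=y^j+O(\xi)$. If $\chi_1=1$, then at the first step with $t\ge3m$, \eqref{eq:avg} gives
\[
\alpha=\frac1m\sum_ly_l\int_0^t\varphi\big(\bP(\bar yt')^T\x_l-R\big)\,dt'+O(\xi)=\alpha_S+O(\xi).
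\]
For small $\xi$ this lies where $D$ is constant. So for $t\ge3m$, every programmed neuron has
\begin{equation}\label{eq:written}
\w=\chi_2\zeta(s)D(\alpha_S)\z+O(\xi),\qquad b=-R+O(\xi),\qquad \pi a=\chi_2\varsigma\Gamma'+O(\xi).
\end{equation}
By \eqref{eq:spike} it is inactive at every $\x\ne\z$. By \eqref{eq:table} it is also inactive at $\z$ if $\z\in\X_S$. Finally, \eqref{eq:decay} gives $|e^k|\le2$. This closes the induction.

\paragraph{Step 6: the run after time $T$.}
At step $k_0$ we have $\mathcal E_{k_0}=O(\xi)$ and $s=(Y/\lambda)(1+O(\xi))$. As long as the later residuals satisfy $\sum_{j\ge k_0}\eta|e^j|\le1/(4\lambda)$, the clock stays in the range
\[
s_1+1<\frac1{2\lambda}\le|s|<\frac{2^{d+1}}{\lambda}.
\]
In this range $\zeta=1$, \eqref{eq:written} persists, and the cap neurons remain inactive on $\X_S$. By \eqref{eq:cap}, their $\pi c$ changes by at most $(\xi\lambda+\xi^2\lambda)\eta|e^j|$ at step $j$. Together with \eqref{eq:bulk}, this gives \eqref{eq:diag}. Lemma~\ref{lem:fit} then bounds the sum of later residuals, including the next one, by $O(\xi/\lambda)$. By induction, \eqref{eq:diag} holds forever, and so does \eqref{eq:budget}. The iterates converge to a point that fits $S$, and $\mathcal E_k=O(\xi)$ for all $k\ge k_0$.

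It remains to consider $\z\notin\X_S$, where $B_k(\z)=0$. The output biases in the cap contribute $O(\xi)$ to $h_k(\z)$. So do the cap neurons outside the cores, because they form a fraction $\xi\pi$ of the ensemble and have $a=O(1/\pi)$. Among the cores, only the types $(\z,\pm1)$ can be active at $\z$. They have $\chi_2=1$ and $\Gamma'=A+O(\xi)$. By \eqref{eq:written} and \eqref{eq:table},
\[
h_k(\z)=\sum_{\varsigma=\pm1}\varsigma\,(\varsigma f_S(\z))_++O(\xi)=f_S(\z)+O(\xi)\qquad(k\ge k_0).
\]
Taking $\xi$ small enough in terms of $\varepsilon$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
In this proof, $O(\cdot)$ hides factors bounded by a fixed polynomial in $d,m,r$. These factors do not depend on $\xi,n,J$ or $\eta$. We take $\xi=\varepsilon/\operatorname{poly}(d,m,r)$ small enough to dominate the finitely many such factors that occur, and we set $Q=\xi^{-24}$.

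We first replace the scalar code by a vector code that needs only polynomial precision. The tool is standard polynomial hashing.

\begin{lemma}\label{lem:sketch}
There are explicit vectors $\mathbf p_1,\dots,\mathbf p_N\in\mathbb Z^{d+1}$, with $N$ and all entries polynomial in $d$ and $m$, with the following property. Every $F:\X\to\R$ with at most $m$ nonzero values is determined by the numbers $\sum_\x F(\x)(\mathbf p_j^T\bar\x)_+$, and can be recovered from them in polynomial time.
\end{lemma}
\begin{proof}
Take a prime $p$ with $dm^2<p\le2dm^2$. For $1\le t\le p$, let $\mathbf n_t$ have entries $t^{j-1}\bmod p$, $j=1,\dots,d$. For $\x\ne\x'$, the polynomial $\sum_j(x_j-x_j')t^{j-1}$ is nonzero modulo $p$ and has fewer than $d$ roots. Hence for some $t$ the map $\x\mapsto\mathbf n_t^T\x$ is injective on the support of $F$.

Use the affine functions $3\mathbf n_t^T\x+x_j+b$ for all $t$, all $j$, and all integers $|b|\le3dp+2$. On the integers, $(u+1)_+-2u_++(u-1)_+=\mathbf 1\{u=0\}$. Moreover, the value of $3\mathbf n_t^T\x+x_j$ determines both $\mathbf n_t^T\x$ and $x_j$. We therefore know the sum of $F$ over every set $\{\mathbf n_t^T\x=u,\ x_j=\pm1\}$.

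Choose $t$ to maximize the number of level sets $\{\mathbf n_t^T\x=u\}$ with nonzero sum. This $t$ is injective on the support. Each nonzero sum is then one value of $F$, and the refined sums give the coordinates of the corresponding point.
\end{proof}

Let $\bm\phi(\x)=((\mathbf p_j^T\bar\x)_+)_{j\le N}$, and define the code of $S$ by
\[
\bm\alpha_S=\frac1{|Y|}\sum_ly_l\,\bm\phi(\x_l).
\]
The code determines the function $|Y|^{-1}\sum_ly_l\mathbf 1_{\x_l}$, whose $\ell_1$ norm is $m/|Y|$. So it determines $S$. Its entries have denominators at most $m$, so distinct codes are at least $1/m^2$ apart.

\paragraph{Step 1: the potential.}
Divide the neurons of a unit into $N$ \emph{probes}, $2r+2m$ \emph{writers}, and the remaining \emph{idle} neurons. Give half of the writers the sign $\varsigma_j=1$ and the others $\varsigma_j=-1$. Designate $m$ of the positive writers as \emph{correctors}.

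For each $S$, define target hidden weights $\bW_S$ for the writers as follows. For every $\z\in\X_S$, assign the spike at $\z$ to one corrector and to one negative writer. Assign the terms of $f_S$ to other writers of the matching sign that are not correctors. Give every unused writer the weights $(-1,0,\dots,0)$. The spikes cancel, so
\[
\sum_j\varsigma_j(\bW_{S,j}^T\bar\x)_+=f_S(\x).
\]

The dual coordinates are $s$ for $c$, $(\bm\alpha,\uu)$ for the outer and hidden weights of the probes, $(\bm\beta,\vv)$ for those of the writers, and $\bm\omega_0$ for the idle neurons. Let $\vv_c$ be $\vv$ with all entries set to zero except those of the correctors' biases.

Fix smooth even functions $\zeta_1,\zeta_2\ge0$. The first is supported in $\{1\le|s|\le2\}$, with $\int_0^\infty\zeta_1=1$. The second is at most $1$, vanishes for $|s|\le3$, and equals $1$ for $|s|\ge4$. With the cutoff $\chi$ of Section~\ref{sec:geometry}, put
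\[
\bP(s)=\zeta_1(s)(\mathbf p_1,\dots,\mathbf p_N),\qquad
\bW(s,\bm\alpha)=\zeta_2(s)\sum_S\chi\big(36m^4\|\bm\alpha-\bm\alpha_S\|^2\big)\bW_S .
\]
The terms of the sum have disjoint supports. Hence both maps and their first two derivatives are $O(1)$. Let $G$ be smooth with $0\le G''\le2\xi^{-8}$, $G'=0$ on $(-\infty,6m]$, and $G'=1-\xi$ on $[6m+\xi^8,\infty)$. Define
\begin{equation}\label{eq:potential}
\begin{aligned}
\psi^*={}&\tfrac12\Big(\xi^2s^2+\xi^4\|\bm\alpha\|^2+\xi^{-3}\|\uu\|^2+\xi^{15}\|\bm\beta\|^2+\xi^{-5}\|\vv\|^2+\xi^{-6}\|\vv_c\|^2+\frac{\xi^{15}}J\|\bm\omega_0\|^2\Big)\\
&+E_{\bP,\xi^{-3}}(s,\uu)+E_{\bW,\xi^{-5}}\big((s,\bm\alpha),\vv\big)+G(\bm\varsigma^T\bm\beta).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:coupling}, the two $E$ terms change each second directional derivative of the first line by at most half its value. Thus $\frac{\xi^{15}}{2J}\mathbf I\preceq\nabla^2\psi^*\preceq O(\xi^{-8})\mathbf I$, which gives the stated bounds on $\nabla^2\psi$.

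To evaluate $\nabla\psi^*$, we must find the code within distance $1/(3m^2)$ of $\bm\alpha$, if there is one. For each candidate $|Y|\in\{1,\dots,m\}$, round $|Y|\bm\alpha$ to an integer vector, decode it by Lemma~\ref{lem:sketch}, and check the result. One call to the rule then gives $\bW_S$. The scalar functions involved can be taken to be computable in polynomial time.

\paragraph{Step 2: basic estimates.}
The second line of \eqref{eq:potential} has zero gradient where $|s|<1$ and $\bm\varsigma^T\bm\beta<6m$. So under \eqref{eq:init}, the initial dual point is obtained by diagonal scaling. In particular,
\[
s^0,\ \bm\alpha^0,\ \uu^0,\ \vv^0=O(\xi^{20}),\qquad\bm\beta^0=O(\xi^9).
\]
For unit $i$, write
\[
\Lambda_i=\bm\varsigma^T\bm\beta_i,\qquad g_i=G'(\Lambda_i),\qquad F_i(\x)=\sum_{\text{writers }j}\varsigma_j(\w_{i,j}^T\bar\x)_+ .
\]
Step $k$ adds $\eta e^k$ to $s_i$ and $\eta e^kF_i(\x^k)$ to $\Lambda_i$. Let $k_1$ be the first step at which some $\Lambda_i\ge6m$, and let $L_k=\sum_{k_1\le j<k}\eta|e^j|$. We argue by induction under the conditions
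\begin{equation}\label{eq:crude}
|e^k|\le2,\qquad \sum_{j<k}\eta|e^j|\le30m,\qquad\|\uu\|\le\xi^3,\qquad\|\vv\|\le\xi^6 .
\end{equation}
The estimates in Steps 2--5 re-establish them at the next iterate.

Under \eqref{eq:crude} the hidden weights are
\begin{equation}\label{eq:hidden}
\w_{\rm probe}=\bP(s)+\xi^{-3}\uu,\qquad
\w_{\rm writer}=\bW(s,\bm\alpha)+\xi^{-5}\vv+\xi^{-6}\vv_c .
\end{equation}
These are $O(1)$, and hence so are $s,\bm\alpha,\bm\beta$. Differentiating \eqref{eq:potential} then gives
\[
c=O(\xi^2),\qquad\mathbf a_{\rm probe}=O(\xi^4),\qquad\mathbf a_{\rm writer}=g\,\bm\varsigma+O(\xi^{15}).
\]
The gradient in a hidden weight is proportional to the outer weight, so
\begin{equation}\label{eq:junk}
\uu=O(\xi^4),\qquad\vv=O(\xi^{15}+L_k).
\end{equation}
Each idle parameter moves by $O(\xi^{15}/J)\eta|e^k|$ per step and stays in $[-1,1]$. The total idle output starts at $O(\xi^{24})$ and changes by $O(\xi^{15})\eta|e^k|$ per step. Therefore
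\begin{equation}\label{eq:output}
h_k=\frac1n\sum_ig_iF_i+O(\xi^2).
\end{equation}

\paragraph{Step 3: reading the sample.}
Let $k\le k_1$ and $t\le11m$. All earlier steps have $g_i=0$, so $e^j=y^j+O(\xi^2)$. By \eqref{eq:avg}, \eqref{eq:hidden}, \eqref{eq:junk} and the homogeneity of the ReLU,
\[
s_i=\bar yt+O(\xi^2),\qquad
\bm\alpha_i=\bm\alpha_S\,|\bar y|\int_0^t\zeta_1(\bar yt')\,dt'+O(\xi).
\]
If $|s_i|\ge3$, then $|\bar y|t\ge2$ and $\bm\alpha_i=\bm\alpha_S+O(\xi)$. So at all these steps
\[
\bW(s_i,\bm\alpha_i)=\zeta_2(s_i)\bW_S,\qquad F_i=\zeta_2(s_i)f_S+O(\xi^9).
\]
The differences $s_i-s_{i'}$ are constant and of size $O(\xi^{20})$. Summing the increments of $\Lambda_i$ and using $f_S(\x^j)=y^j$, we obtain
\[
\Lambda_i-\Lambda_{i'}=O(\xi^9),\qquad\Lambda_i=\int_0^t\zeta_2(\bar yt')\,dt'+O(\xi^2).
\]
Since $|\bar y|\ge1/m$, the integral lies between $t-4m$ and $t$. It follows that $\eta k_1$ is within $O(\xi^2)$ of the interval $[6m,10m]$. At step $k_1$, every unit has
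\begin{equation}\label{eq:ready}
|s_i|\ge5,\qquad\bm\alpha_i=\bm\alpha_S+O(\xi),\qquad\Lambda_i=6m+O(\xi^9).
\end{equation}
From now on we will have $L_k=O(\xi^7)$. Thus $(s_i,\bm\alpha_i)$ stays in an open set on which $\bP=0$ and $\bW=\bW_S$.

\paragraph{Step 4: raising the outer weights.}
While $L_k\le3\xi^8$, \eqref{eq:hidden} and \eqref{eq:junk} give $F_i=f_S+O(\xi^2)$. Since $g_i\le1-\xi$, \eqref{eq:output} gives $y^ke^k\ge\xi/2$. Each step therefore increases every $\Lambda_i$ by $\eta|e^k|(1+O(\xi^2))$.

Let $k_2$ be the first step with $L_k\ge2\xi^8$. Then $L_{k_2}\le3\xi^8$ and $\eta(k_2-k_1)\le6\xi^7$, so $\eta k_2\le11m$. By \eqref{eq:ready}, every $\Lambda_i$ exceeds $6m+\xi^8$ at this step. Hence
\begin{equation}\label{eq:almost}
g_i=1-\xi\ \text{ for all }i,\qquad 1-y(\x)h_{k_2}(\x)=\xi+O(\xi^2)\ \text{ on }\X_S .
\end{equation}

\paragraph{Step 5: convergence.}
Put $\lambda=\xi^{-6}$. We claim that for all $k\ge k_2$,
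\begin{equation}\label{eq:stay}
L_k-L_{k_2}\le4m\xi^7,\qquad\Lambda_i^k\ge\Lambda_i^{k_2}\ \text{ for all }i .
\end{equation}
Suppose that this holds through step $k$. At these steps, $g_i=1-\xi$ and $\w_{\rm writer}=\bW_S+O(\xi)$. Between them, each parameter changes by its dual increment times its coefficient in the first line of \eqref{eq:potential}.

A corrector in use is active only at its own training point, and an unused one is inactive. So at step $j$ the term $\xi^{-6}\vv_c$ moves only the bias of the corrector of $\x^j$, whose outer weight is $1+O(\xi)$. All other terms change the output by $O(\xi^{-5})\eta|e^j|$. For $k_2\le j<k$ we thus have
\begin{equation}\label{eq:onestep}
h_{j+1}(\x)-h_j(\x)=\lambda\eta e^j\big(\mathbf 1\{\x=\x^j\}+O(\xi)\big).
\end{equation}
This implies \eqref{eq:diag}. Since $\mathcal E_{k_2}\le2m\xi$, Lemma~\ref{lem:fit} gives the first part of \eqref{eq:stay} at step $k+1$.

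For the second part, let $C_j(\x)$ be the sum of $\lambda\eta\,y^{j'}e^{j'}$ over the steps $k_2\le j'<j$ with $\x^{j'}=\x$. By \eqref{eq:almost} and \eqref{eq:onestep},
\[
1-y(\x)h_j(\x)=\xi-C_j(\x)+O(\xi^2)\qquad(k_2\le j\le k).
\]
A visit to $\x$ therefore replaces $C_j(\x)$ by a convex combination of $C_j(\x)$ and $\xi+O(\xi^2)$. So $C_j(\x)$ stays nonnegative, and once it is at least $\xi/2$ it remains so.

If $y^je^j\ge0$ for all $k_2\le j\le k$, then every increment of $\Lambda_i$ is nonnegative, because $F_i(\x^j)=y^j+O(\xi)$. Otherwise some $C_j(\x)$ has reached $\xi/2$, and
\[
\Lambda_i^{k+1}-\Lambda_i^{k_2}=\frac1\lambda\sum_{\x\in\X_S}C_{k+1}(\x)+O(\xi)(L_{k+1}-L_{k_2})\ge\frac{\xi^7}2-O(\xi^8)>0 .
\]
This proves \eqref{eq:stay} for all $k$. By Lemma~\ref{lem:fit}, the iterates converge to a point that fits $S$. By \eqref{eq:output}, $h_k=f_S+O(\xi)$ on all of $\X$ for every $k\ge k_2$. \qed

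\section{Conclusion}\label{sec:conc}
On binary data with unequal class sizes, the mirror potential alone can give a two-layer network any implicit bias, to arbitrary accuracy. This holds in the mean-field scaling with one potential shared by individual neurons, and it holds with polynomial resources when the potential couples the neurons within a unit. A theory of generalization for SMD on networks must therefore use more about the potential than smoothness, strong convexity and polynomial conditioning.

We have not obtained polynomial bounds for potentials on single neurons. It would also be interesting to treat continuous inputs and single-pass training, and to find which rules remain available to potentials that are separable across coordinates.

\begin{thebibliography}{99}
\bibitem{AKMSS} E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021. arXiv:2108.04190.
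\bibitem{AS} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem{AH} N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. ICLR, 2019.
\bibitem{ALH} N. Azizan, S. Lale and B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models. IEEE Transactions on Neural Networks and Learning Systems, 2022.
\bibitem{CGS} G. Carlier, A. Galichon and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. SIAM Journal on Mathematical Analysis, 2010.
\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
\bibitem{GWS} S. Gunasekar, B. Woodworth and N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. AISTATS, 2021.
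\bibitem{JM} T. Jacobs and G. Mont\'ufar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
\bibitem{KSH} T. Kargin, F. Salehi and B. Hassibi. Stochastic mirror descent in average ensemble models. arXiv:2210.15323, 2022.
\bibitem{K} M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.
\bibitem{LM} S. Liang and G. Mont\'ufar. Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988, 2024.
\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SSK} L. Shoji, K. Suzuki and L. Kozachkov. Is all learning (natural) gradient descent? arXiv:2409.16422, 2024.
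\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
\bibitem{VS} G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
\bibitem{W} G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.
\end{thebibliography}

\end{document}
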